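# Randomized Exploration for Reinforcement Learning with Linear Programs: $d^{9/8}\sqrt K$ Regret and a Matching Hardness Result

Claude

*Autonomous unpublished manuscript*

## Abstract

We study episodic linear MDPs with adversarial initial states in which the actions at each state form an explicit polytope, so that acting greedily is a linear program. Perturbed-history exploration runs in polynomial time here, and its regret bound grows as $d^{3/2}$ in the feature dimension. The statistically optimal growth is $d$. We give a polynomial-time algorithm whose expected regret over $K$ episodes of length $H$ is $\tilde O(d^{9/8}H^{9/4}\sqrt K)$, plus a term polylogarithmic in $K$. Under the planted dense subgraph conjecture, we prove that no polynomial-time algorithm has an exponent below $9/8$, even for $H=2$. The algorithm draws its exploration directions from the dual solutions of randomly perturbed linear programs. It also perturbs the history according to a convex penalty evaluated on past initial states.

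## 1 Introduction

A reinforcement learning (RL) agent pays for information with reward, and it must decide what to try within a limited computing budget. With large action sets these two costs conflict, even in linear MDPs.

Optimistic algorithms attain regret linear in the feature dimension $d$ (Zanette et al., 2020b; He et al., 2023; Agarwal et al., 2023). To act, they must at least maximize a linear function plus a norm, which is NP-hard over polytopes (Dani et al., 2008).

Randomized algorithms avoid this step. LSVI-PHE (Ishfaq et al., 2021) fits several perturbed copies of the history and acts greedily on their maximum. Its authors stress that this requires only linear programming. They state the regret bound $\tilde O(d^{3/2}H^2\sqrt K)$ and note that the known way to save the remaining $\sqrt d$ is intractable.

We ask how much of this factor can be recovered in polynomial time when the greedy step is a linear program. We recover all but $d^{1/8}$. Under a standard average-case conjecture, the rest cannot be recovered. The proof has three main ideas.

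1. **Dual directions.** We solve linear programs with random objectives and average these objectives, weighted by their dual multipliers. Optimizing along the averages maximizes a norm over a polytope within a factor $\tilde O(d^{1/4})$. Black-box optimization cannot beat $\sqrt{d/\log d}$ (Brieden et al., 2001).
2. **Hindsight perturbation.** An adversary can align the initial state with past noise, but not with future noise. We therefore re-plan from old initial states using later data. The improvements found define a convex penalty that steers the regression.
3. **Hidden actions.** A planted dense subgraph gives a polytope with a long vertex that no efficient agent finds. An adversary can repeatedly tilt such vertices toward the agent's estimation error.

## 2 Preliminaries

Write $[n]=\{1,\dots,n\}$, $\|x\|_A=\sqrt{x^\top Ax}$ and $f^+=\max\{f,0\}$. The letters $c,C$ denote positive absolute constants.

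**Definition 2.1 (Linear MDP; Jin et al., 2020).** There is a feature map with $\phi(s,a)\in\mathbb R^d$ and $\|\phi\|\le1$. For each $h\in[H]$ and each bounded measurable $W$,
$$r_h(s,a)=\phi(s,a)^\top w_h\in[0,1],\qquad \mathbb P_hW(s,a)=\phi(s,a)^\top\mu_h(W).$$
Here $\mu_h$ is linear, $\|w_h\|\le\sqrt d$ and $\|\mu_h(W)\|\le\sqrt d\|W\|_\infty$. Taking $W=1$ shows that $\|\phi\|\ge d^{-1/2}$.

**Definition 2.2 (LP action sets).** On reaching $s$, the agent receives at most $m$ linear inequalities defining a nonempty bounded polytope of actions $\mathcal A_s$. It also receives the map $a\mapsto\phi(s,a)$, which is affine. The polytope may have more than $d$ variables.

Before episode $k$, an adversary who knows the MDP and the history chooses $s_1^k$. With $V^*$ the optimal value function,
$$\mathrm{Regret}(K)=\mathbb E\sum_{k=1}^K\Big[V_1^*(s_1^k)-\sum_{h=1}^Hr_h^k\Big].$$
Polynomial time means polynomial in $d,H,m,K$. We work with exact real arithmetic. Gaussian sampling, eigendecomposition, and solving a linear program together with its dual count as polynomial-time operations.

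**Additional notations.** Let $D=dH$ and $L=\log(3dHmK)$. The symbol $\tilde O$ hides powers of $L$. Dropping the index $h$ stacks vectors into $\mathbb R^D$ and matrices into block-diagonal form.

## 3 Algorithm: LSVI-HPE

Our algorithm is least-squares value iteration with hindsight-perturbed exploration (LSVI-HPE).

### 3.1 Optimistic Sampling with Dual Directions

**Definition 3.1.** An *$R$-optimistic selector* is a deterministic measurable rule. Given $s$, $\theta$ and $A$, with $A\succ0$ or $A=0$, it returns $\hat a=\mathrm{Sel}(s,\theta,A)$ such that
$$\phi(s,\hat a)^\top\theta+R\|\phi(s,\hat a)\|_A\ \ge\ \max_{a\in\mathcal A_s}\big[\phi(s,a)^\top\theta+\|\phi(s,a)\|_A\big].\tag{1}$$

Perturb $\theta$ by $\pm\sqrt d$ times each column of $A^{1/2}$ and take the best of the $2d$ greedy actions. This gives $R=\sqrt d$ (Dani et al., 2008). Dual solutions supply better perturbations.

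> **Algorithm 1: Dual directions.** Input: a polytope with $m$ inequalities, an affine map $f$ into $\mathbb R^d$, and sign vectors $g_1,\dots,g_N$.
> 1. For each $i$, maximize $\langle g_i,f(a)\rangle$ and $\langle -g_i,f(a)\rangle$. Let $y_{i1},\dots,y_{im}\ge0$ be optimal multipliers for the first program.
> 2. For each $j$, set $u_j=\frac1N\sum_iy_{ij}g_i$, and maximize $\langle u_j,f(a)\rangle$ and $\langle-u_j,f(a)\rangle$.
> 3. Among the maximizers found, return one with the largest $\|f(a)\|$.

**Proposition 3.2.** Draw $N=\lceil C(dm+\log(1/\delta))\rceil$ uniform sign vectors. With probability at least $1-\delta$, Algorithm 1 maximizes $\|f\|$ within a factor $C(d\log2m)^{1/4}$, simultaneously for all n inputs of this size, for every $n$. With such vectors for $m+1$ inequalities, there is a polynomial-time selector with $R=\min\{\sqrt d,\,C(d\log2m)^{1/4}\}$.

We draw the sign vectors once, with $\delta=K^{-2}$, and condition on success.

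### 3.2 Planning with a Perturbed History

Fix a selector with $1\le R\le\sqrt d$, and round $K$ up to a power of two. Set
$$B=R\sqrt H,\quad \nu=3\log_2K+2,\quad \sigma=3\nu H\sqrt B,\quad \varrho_0=H\sqrt{D/B},\quad \lambda=H/\sqrt{BK}.$$
With $\Theta=10DL$, set
$$U=\Theta^{c_1},\quad\iota=\Theta^{-c_2},\quad\epsilon=\Theta^{-c_3},\quad\alpha=\Theta^{-c_4}.$$
Each $c_i$ is an absolute constant that is large enough given the preceding ones. We assume $K\ge1/\alpha$, since otherwise the regret is at most $H/\alpha$.

To keep our function classes finite, we round to the grid $K^{-6}\mathbb Z\cap[-K^6,K^6]$. For a vector, $\lfloor\theta\rceil$ is the entrywise rounding of $\theta$. For a matrix, $\lfloor A\rceil$ is the entrywise rounding of $\frac32A$. Every nonzero matrix we round has eigenvalues in $[1/(2K),K^2]$, so $A\preceq\lfloor A\rceil\preceq2A$.

**Certifier.** A coarse optimistic learner, specified in Appendix B.1, maintains upper bounds $\bar V_h^k\ge V_h^*$. It *accepts* a state when it can certify that its bound there is $\epsilon$-accurate. Otherwise it takes over the rest of the episode.

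**Data.** Let $\phi_h^k=\phi(s_h^k,a_h^k)$ and $x_h^k=\omega_h^k\phi_h^k$. The weight $\omega_h^k$ is $0$ on steps played by the certifier, and $\min\{1,\alpha/\|\phi_h^k\|_{(\Lambda_h^k)^{-1}}\}$ otherwise. Define
$$X_h^k=x_h^kx_h^{k\top},\qquad \Lambda^k=I+\sum_{\tau<k}X^\tau,\qquad \Gamma_\tau=I-B(\Lambda^\tau)^{-1}X^\tau.$$
Let $\Gamma_{a,t}=\Gamma_a\Gamma_{a+1}\cdots\Gamma_{t-1}$, with $\Gamma_{a,a}=I$.

**Known states.** Let $A=\lfloor(\Lambda_h^k)^{-1}\rceil$. The *probe* at $s$ is $\hat a=\mathrm{Sel}(s,0,A)$. The state is *known* if it is accepted and $R\|\phi(s,\hat a)\|_A\le\alpha$. By (1), every action at a known state has $\|\phi\|_{(\Lambda_h^k)^{-1}}\le\alpha$, and hence weight one.

**Windows.** Episodes are grouped into consecutive windows. A window closes once it contains at least $K/B$ episodes, or once its total of $\|x_h^\tau\|^2_{(\Lambda_h^\tau)^{-1}}$ reaches $D/B$. If the window containing $k$ starts at $a$, set
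$$Q^k=\Lambda^k-(1-1/B)\,\Gamma_{a,k}^\top\Lambda^a\Gamma_{a,k}.\tag2$$

**Planner.** The routine $\mathrm{Plan}_k(u,\varrho)$ takes a shift $u\in\mathbb R^D$ and a radius $\varrho\ge0$. Starting from $V_{H+1}=0$, it computes for $h=H,\dots,1$
$$\theta_h=\Big\lfloor(\Lambda_h^k)^{-1}\sum_{\tau<k}\omega_h^\tau x_h^\tau\big[r_h^\tau+V_{h+1}(s_{h+1}^\tau)\big]+u_h\Big\rceil,\qquad A_h=\lfloor\varrho^2(Q_h^k)^{-1}\rceil,$$
$$\pi_h(s)=\mathrm{Sel}(s,\theta_h,A_h),\qquad V_h(s)=\begin{cases}\phi(s,\pi_h(s))^\top\theta_h+R\|\phi(s,\pi_h(s))\|_{A_h}&s\text{ known},\\ \bar V_h^k(s)&\text{otherwise.}\end{cases}$$
Gaussian shifts with covariance proportional to $(\Lambda^k)^{-1}$ amount to perturbing the rewards and the regularizer (Ishfaq et al., 2021).

### 3.3 The Hindsight Perturbation

Let $\mathrm{lb}(j)$ be the largest power of two dividing $j$. Put $j'=j+\mathrm{lb}(j)$ and $I_j=\{j-\mathrm{lb}(j)+1,\dots,j\}$. For scalars $e_h^\tau$, define
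$$\mathrm{Rev}_j(e)=B\sum_{\tau=j}^{j'-1}\Gamma_{j,\tau}(\Lambda^\tau)^{-1}\big(x_h^\tau e_h^\tau\big)_{h\in[H]}.$$
This is one pass of preconditioned gradient descent over episodes $j,\dots,j'-1$, in reverse order.

At time $t$, a candidate shift $b$ is scored as follows. Run $\mathrm{Plan}_t(b,0)$ and form the residuals
$$\mathrm{res}_h^\tau(b)=\omega_h^\tau\big[r_h^\tau+V_{h+1}(s_{h+1}^\tau)\big]-x_h^{\tau\top}\theta_h.$$
For $k<t$, let $\hat\psi_k(u)$ be the value $V_1(s_1^k)$ returned by $\mathrm{Plan}_k(b^k+u,0)$, minus the one returned by $\mathrm{Plan}_k(b^k,0)$. The score is
$$\|b\|_{\Lambda^t}^2+\lambda\sum_{j:\,j'\le t}\ \sum_{k\in I_j}\hat\psi_k^+\big(\nu\,\Gamma_{k,j}\mathrm{Rev}_j(\mathrm{res}(b))\big).\tag3$$
Thus $b$ is penalized when its residuals on later data point to a higher value in an earlier episode. We will show that (3) is convex up to a tiny error.

> **Algorithm 2: LSVI-HPE.** For $k=1,\dots,K$:
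> 1. Compute $b^k$ by minimizing (3), with $t=k$, over $\|b\|_{\Lambda^k}\le U$, using Lemma D.4. Receive $s_1^k$.
> 2. For $i=1,\dots,\lceil\log_2(2U^2/\varrho_0)\rceil$, with probability $4^{-i}$, take $\pi^k$ from $\mathrm{Plan}_k(b^k,2^i\varrho_0)$.
> 3. With the remaining probability, draw $g\sim\mathcal N(0,(\Lambda^k)^{-1})$, replace it by $0$ if $\|g\|_{\Lambda^k}>\Theta$, and take $\pi^k$ from $\mathrm{Plan}_k(b^k+\sigma g,0)$.
> 4. Until the certifier takes over, follow $\pi^k$ at known states and play the probe at other accepted states.

## 4 Theoretical Analysis

### 4.1 Regret Bound

The analysis has three steps, made precise in Appendix B.

**Lemma 4.1 (Concentration, informal).** The planner exactly solves a stopped copy of the true MDP, with rewards shifted by $u$ minus the regression error. The error barely depends on $u$.

**Lemma 4.2 (Optimism, informal).** A Gaussian error of scale $H\sqrt B$ costs $\tilde O(HD\sqrt{BK})$ in total. An error that later data fail to detect costs $\tilde O(RH^{3/2}D\sqrt{K/B})$.

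**Lemma 4.3 (Hindsight, informal).** The estimation error splits into logarithmically many pieces. Each piece is of one of these two kinds, or is controlled by the penalty (3).

The choice $B=R\sqrt H$ balances the two costs. The regret therefore pays $\sqrt R$ for the inexact selector, where plain optimism would pay $R$.

**Theorem 4.4.** With an $R$-optimistic selector, $1\le R\le\sqrt d$, LSVI-HPE uses polynomially many operations and selector calls, and
$$\mathrm{Regret}(K)\le\tilde O\big(d\sqrt R\,H^{9/4}\sqrt K\big)+\mathrm{poly}(d,H,L).$$
In particular, with LP action sets it runs in polynomial time and
$$\mathrm{Regret}(K)\le\tilde O\big(d^{9/8}H^{9/4}\sqrt K\big)+\mathrm{poly}(d,H,L).$$

**Remark 4.5.** Up to logarithms, the leading term improves on the bound stated for LSVI-PHE whenever $H<d^{3/2}$. The size $m$ of the linear programs enters the regret only through logarithms.

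### 4.2 Hardness

**Assumption 1 (Planted dense subgraph).** Fix $\varepsilon$ such that $1/\varepsilon\ge20$ is an integer. Let $\kappa\to\infty$ through the integers, and set $n=\kappa^{1/\varepsilon}$. The null model is $G(n,1/\kappa)$. In the planted model, each vertex joins a set $S$ independently with probability $\kappa/n$. Pairs inside $S$ are edges with probability $\kappa^{-2\varepsilon}$, and all other pairs with probability $1/\kappa$. Every polynomial-time test distinguishes the two models with advantage $o(1)$.

This is a case of the dense-versus-random conjecture (Bhaskara et al., 2010; Chlamtáč et al., 2012), read in our model of computation. The planted graph has far fewer than $\sqrt n$ vertices and lower log-density than its host. Dhawan et al. (2023) prove that low-degree polynomial tests fail in this regime.

**Theorem 4.6.** Suppose Assumption 1 holds for all such $\varepsilon$. Fix $\xi>0$, an integer $C_0\ge2$, and a polynomial-time algorithm. For infinitely many $d$, there are a linear MDP with LP action sets and $H=2$, and an adversary, for which
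$$\mathrm{Regret}(K)\ge d^{9/8-\xi}\sqrt K.$$
Here $m$ and $K$ are polynomial in $d$, with $m\ge d$ and $K\ge m^{C_0}$.

**Remark 4.7.** Since $C_0$ is arbitrary, additive polynomial terms do not evade this bound. The obstacle is computational: with unlimited time one can take $R=1$, and Theorem 4.4 then gives regret linear in $d$.

## 5 Related Works

**RL with Linear Function Approximation.** LSVI-UCB (Jin et al., 2020) has dimension exponent $3/2$. The randomized method of Zanette et al. (2020a) has exponent $2$. Ishfaq et al. (2024) reach exponent $1$ by sampling a feel-good posterior (Zhang, 2022), but their running-time bound assumes that it is strongly log-concave. We know of no published polynomial-time guarantee below $3/2$ in our setting without further assumptions. Kane et al. (2022) prove a computational-statistical gap under the much weaker hypothesis that only optimal values are linear.

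**Thompson Sampling.** Linear Thompson sampling has regret $\tilde O(d^{3/2}\sqrt K)$ (Agrawal and Goyal, 2013). Spanner-based exploration has the same rate (Zhu et al., 2022). Gopalan (2026) attains $O(d\sqrt K)$ efficiently for a fixed action set, and Theorem 4.6 conditionally rules this out for adaptively chosen polytopes. Kitamura et al. (2026) ask how large an ensemble of perturbations must be to match UCB. Jin (2026) determines the statistical cost of adaptively chosen finite action sets.

**Borrowed Techniques.** The operator $\mathrm{Rev}$ combines the decorrelating weights of Deshpande et al. (2018) with reverse experience replay (Kowshik et al., 2021). Penalizing a fit through its values on past states is in the spirit of Zhang (2022), although our penalty is convex. Our burn-in uses known states (Brafman and Tennenholtz, 2002), policy certificates (Dann et al., 2019) and uncertainty weights (He et al., 2022). The thinning step in Appendix C is akin to the rejection kernels of Brennan et al. (2018). Demanet and Hand (2014) find sparse vectors with one linear program per coordinate, which is the closest precedent we know for Algorithm 1.

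## 6 Conclusion

When greedy actions are computed by linear programming, the dimension exponent of polynomial-time regret in linear MDPs is at most $9/8$. Under the planted dense subgraph conjecture, it is exactly $9/8$. We have not optimized the dependence on $H$, and both the running time and the additive term are polynomials of high degree.

## A Dual Directions

**Proof of Proposition 3.2.** With probability at least $1-\delta$,
$$\frac1N\sum_ig_ig_i^\top\succeq\frac12I,\qquad \frac1N\sum_i\max_{j\le m}|\langle g_i,v_j\rangle|\le C\sqrt{\log2m}\quad\text{for all unit }v_1,\dots,v_m.\tag4$$
The first claim is standard subgaussian covariance estimation (Vershynin, 2018, Theorem 4.6.1).

For the second, the left side is at most $\frac1N\sum_j\|\sum_{i\in T_j}\pm g_i\|$ for some signed partition $(T_j)$ of $[N]$. Each norm is at most twice an inner product with a point of a $\frac12$-net of the sphere, of size at most $5^d$. There are at most $(2m)^N5^{dm}$ choices of signed partition and net points. For each choice, the sum of the inner products is $\sqrt N$-subgaussian. A union bound proves (4).

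Write the polytope as $\{a:s_j(a)\ge0,\ j\in[m]\}$ with $s_j$ affine. Let $\rho$ be the norm that the algorithm attains. Every queried direction $u$ then satisfies
$$|\langle u,f(a)\rangle|\le\rho\|u\|\quad\text{for all feasible }a.\tag5$$
By strong duality, for all $a$,
$$\max_{\tilde a}\langle g_i,f(\tilde a)\rangle-\langle g_i,f(a)\rangle=\sum_jy_{ij}s_j(a).\tag6$$

Let $a^*$ maximize $\|f\|$, and let $a_0$ be the output. Put $\Delta=f(a^*)-f(a_0)$ and $t_j=s_j(a_0)+s_j(a^*)$. By (4), (6) and (5),
$$\tfrac12\|\Delta\|^2\le\frac1N\sum_i\langle g_i,\Delta\rangle^2=\sum_j\big(s_j(a_0)-s_j(a^*)\big)\langle u_j,\Delta\rangle\le2\rho\sum_jt_j\|u_j\|.$$
Equations (5) and (6) also give $\sum_jt_jy_{ij}\le4\rho\sqrt d$. Taking unit vectors $v_j$ along $u_j$,
$$\sum_jt_j\|u_j\|=\frac1N\sum_i\sum_jt_jy_{ij}\langle g_i,v_j\rangle\le C\rho\sqrt{d\log2m}.$$
Hence $\|f(a^*)\|\le R_0\rho$, where $R_0=C(d\log2m)^{1/4}$.

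To build the selector, let $M=\max_a\phi(s,a)^\top\theta$. If $A=0$, return a greedy action. Otherwise, consider each power of two $\beta$ in $[\sqrt{\lambda_{\min}(A)/d},\,2\sqrt{\lambda_{\max}(A)}]$. Run Algorithm 1 with $f=A^{1/2}\phi$ on $\{a\in\mathcal A_s:\phi^\top\theta\ge M-\beta\}$. Return the output with the largest $\phi^\top\theta+3R_0\|\phi\|_A$.

Let $\phi^*$ attain the right side of (1), and put $b=\|\phi^*\|_A$. Then $\phi^{*\top}\theta\ge M-b$, so $\phi^*$ is feasible for the value $\beta\in[b,2b)$. The output for this $\beta$ scores at least $M-2b+3b\ge\phi^{*\top}\theta+b$. This proves (1) with $R=3R_0$. ∎

## B Analysis of LSVI-HPE

Exponents written as $O(1)$ do not depend on $c_1,\dots,c_4$. We write $\mathbb E_k$ for expectation given everything up to the end of line 1 in episode $k$.

### B.1 Concentration

**Lemma B.1.** For $a\le t$,
$$\Gamma_{a,t}^\top\Lambda^a\Gamma_{a,t}\preceq\Lambda^t,\tag7$$
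$$\sum_{\tau=a}^{t-1}B^2\,\Gamma_{a,\tau}(\Lambda^\tau)^{-1}X^\tau(\Lambda^\tau)^{-1}\Gamma_{a,\tau}^\top\preceq B(\Lambda^a)^{-1},\tag8$$
$$\sum_{\tau=a}^{t-1}B\,\Gamma_{a,\tau}(\Lambda^\tau)^{-1}X^\tau=I-\Gamma_{a,t}.\tag9$$
Moreover, $\Lambda^k/B\preceq Q^k\preceq\Lambda^k$. There are $O(BL)$ windows, and each satisfies $\sum_k\|x^k\|^2_{(Q^k)^{-1}}\le CDL/B$.

*Proof.* Fix $h$ and $\tau$, and let $\ell=\|x\|^2_{\Lambda^{-1}}\le\alpha^2$. Direct expansion gives
$$\Lambda^{\tau+1}-\Gamma_\tau^\top\Lambda^\tau\Gamma_\tau=(1+2B-B^2\ell)X^\tau\succeq BX^\tau,\tag{10}$$
$$\Gamma_\tau(\Lambda^{\tau+1})^{-1}\Gamma_\tau^\top\preceq\Gamma_\tau(\Lambda^\tau)^{-1}\Gamma_\tau^\top\preceq(\Lambda^\tau)^{-1}-B(\Lambda^\tau)^{-1}X^\tau(\Lambda^\tau)^{-1}.$$
Iterating proves (7) and (8). The sum (9) telescopes, and (7) gives the bounds on $Q^k$. The number of windows follows from the elliptical potential bound in Lemma D.1.

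Extend (2) one step past the end of a window. By (10) and the identity $\Gamma_k^\top x=(1-B\ell)x$,
$$Q^{k+1}\succeq\Gamma_k^\top(Q^k+BX^k)\Gamma_k.$$
In each block $\det\Gamma_k=1-B\ell$. Therefore
$$\log\big(1+B\|x_h^k\|^2_{(Q_h^k)^{-1}}\big)\le\log\frac{\det Q_h^{k+1}}{\det Q_h^k}+4B\ell.$$
Sum over $h$ and over the window, where $\sum\ell\le2D/B$. The right side totals at most $D\log B+(1+4B)\sum\ell\le CDL$. Since $B\|x_h^k\|^2_{(Q_h^k)^{-1}}\le B^2\alpha^2\le1$, the last claim follows. ∎

**The certifier.** It stores the transitions it plays, with Gram matrices $G_h=I+\sum\phi\phi^\top$. It computes a *version* before the first episode. Between episodes, it recomputes whenever some $\det G_h$ has more than doubled since the last version. So there are $O(DL)$ versions.

A version starts from $V_{H+1}^\pm=0$. At step $h$, let $\theta_h^\pm$ be the rounded ridge fit of $r_h+V_{h+1}^\pm$. Let $A=\lfloor\beta_0^2G_h^{-1}\rceil$, where $\beta_0=\Theta^{O(1)}$ is large enough. The certifier's action is $a=\mathrm{Sel}(s,\theta_h^+,A)$, and
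$$V_h^\pm(s)=\mathrm{clip}_{[0,H]}\big(\phi(s,a)^\top\theta_h^\pm\pm R\|\phi(s,a)\|_A\big).$$
It accepts $s$ if $V_h^+(s)-V_h^-(s)\le\epsilon$ in the current version. The function $\bar V_h^k$ is the minimum of $V_h^+$ over all versions so far.

**Notation.** Define
$$\eta_h^\tau(W)=\omega_h^\tau\big[W(s_{h+1}^\tau)-\mathbb P_hW(s_h^\tau,a_h^\tau)\big],\qquad\eta_h^\tau=\eta_h^\tau(V_{h+1}^*),\qquad Z_j=\mathrm{Rev}_j(\eta),$$
$$\theta_h^*=w_h+\mu_h(V_{h+1}^*),\qquad n_h^k=(\Lambda_h^k)^{-1}\Big(\theta_h^*-\sum_{\tau<k}x_h^\tau\eta_h^\tau\Big),\qquad q_k^2=\mathbb E_k\|x^k\|^2_{(Q^k)^{-1}}.$$
Thus $n^k$ is the error of ridge regression on ideal labels, and $\|\theta^*\|^2\le H^2D$.

For a planner output $V_h$, let $\tilde V_h$ be the same function with $\bar V_h^k$ replaced by $\min\{\bar V_h^k,V_h^*+\epsilon\}$. Let $\mathcal W$ contain every possible $V_h^*$, $V_h^\pm$ and $\tilde V_h-V_h^*$. Each of these is specified by $O(DL)$ grid vectors and matrices. So $\mathcal W$ is a fixed class with $\log|\mathcal W|\le\Theta^{O(1)}$.

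**Lemma B.2 (Good event).** With probability at least $1-K^{-4}$, the following hold.

(a) For all $W\in\mathcal W$ and all indices, the quantities $\|\sum_{\tau<k}x_h^\tau\eta_h^\tau(W)\|_{(\Lambda_h^k)^{-1}}$ and $\|\mathrm{Rev}_j(\eta(W))_h\|_{\Lambda_h^j}$ are at most $\Theta^{O(1)}\|W\|_\infty$. In particular, $\|n^k\|_{\Lambda^k}$ and $\|Z_j\|_{\Lambda^j}$ are at most $\Theta^{O(1)}$.

(b) We have $\bar V^k\ge V^*$, and there are at most $n_0=\Theta^{O(1)}/\epsilon^2$ takeovers. For each $k$, at most $n_0$ earlier transitions of positive weight end at a state where $\bar V^k>V^*+\epsilon$.

(c) Each window satisfies $\sum q_k\le\tilde O(\sqrt{KD}/B)$. Overall, $\sum_kq_k^2\le\tilde O(D)$ and $\sum_kq_k\le\tilde O(\sqrt{KD})$.

*Proof.* (a) Use Lemma D.1 and a union bound. For the second quantity, apply it to the predictable vectors $B(\Lambda^j)^{1/2}\Gamma_{j,\tau}(\Lambda^\tau)^{-1}x^\tau$ in block $h$. They have norm at most $B\alpha\le1$ by (7), and Gram matrix at most $BI$ by (8).

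(b) The same concentration for the certifier's data gives $|\phi^\top\theta_h^\pm-r_h-\mathbb P_hV_{h+1}^\pm|\le\|\phi\|_A$. By (1) and induction, $V^-\le V^*\le V^+$. At the certifier's action we also have
$$V_h^+-V_h^-\le\mathbb P_h(V_{h+1}^+-V_{h+1}^-)+4R\|\phi\|_A.$$
The current $G_h$ is at most twice the matrix used by the version. So in each takeover, the conditional mean of $\sum_h\|\phi_h\|_{G_h^{-1}}$ is at least $\epsilon/\Theta^{O(1)}$. By Lemma D.1 and Azuma's inequality, $n$ takeovers force $n\epsilon\le\Theta^{O(1)}\sqrt n$.

Finally, $\bar V^k$ is nonincreasing in $k$. A next state with $\bar V^k>V^*+\epsilon$ was therefore rejected when it was visited, and it started a takeover.

(c) Apply Lemma D.2 to every interval of episodes, and use Lemma B.1. Each window has $\sum q_k^2\le CDL/B$ and length at most $2K/B$. Cauchy–Schwarz finishes the proof. ∎

**Lemma B.3 (Planner).** On this event, let $\|u\|_{\Lambda^k}\le4U^2$ and $\varrho\in\{0\}\cup[1,4U^2]$. Then $\mathrm{Plan}_k(u,\varrho)$ satisfies $\|\tilde V_h-V_h^*\|_\infty\le2\epsilon$ and
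$$\theta_h=w_h+\mu_h(\tilde V_{h+1})+u_h-n_h^k+\delta_h,\qquad\|\delta\|_{\Lambda^k}\le\iota.\tag{11}$$

*Proof.* We show by downward induction that $\|\tilde V_h-V_h^*\|_\infty\le\epsilon+(H+1-h)\epsilon/H$. Put $W=\tilde V_{h+1}-V_{h+1}^*$. The ridge fit of $r_h+\tilde V_{h+1}$ equals
$$w_h+\mu_h(\tilde V_{h+1})-n_h^k+(\Lambda_h^k)^{-1}\Big(\sum_{\tau<k}x_h^\tau\eta_h^\tau(W)-\mu_h(W)\Big).$$
The last term has $\Lambda_h^k$-norm at most $\Theta^{O(1)}\epsilon$. The actual labels differ from these on at most $n_0$ transitions, which moves the fit by at most $n_0H\alpha$ in that norm. Rounding adds at most $K^{-4}$. So $\|\delta_h\|_{\Lambda_h^k}\le\iota/H$.

At a known state, the shift in (11) and the bonus contribute at most $\Theta^{O(1)}U^2\alpha\le\epsilon/H$. Hence $|\tilde V_h-V_h^*|\le\|W\|_\infty+\epsilon/H$ there. At all other states the difference is at most $\epsilon$. ∎

### B.2 Optimism

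Let $\mathcal M^k$ follow the true dynamics from $s_1^k$ and stop at the first state that is not known. On stopping, it pays $\min\{\bar V_h^k,V_h^*+\epsilon\}$. Let $J^\pi$ be the value of $\pi$ in $\mathcal M^k$. Let $\Phi^\pi\in\mathbb R^D$ stack the expected features of $\pi$, counted as zero from the stopping time on. Define
$$F_k(z)=\sup_\pi\,[J^\pi+\langle\Phi^\pi,z\rangle],\qquad\hat e^k=n^k-b^k,$$
$$\psi_k(u)=F_k(u-\hat e^k)-F_k(-\hat e^k),\qquad\Delta_k(\pi)=F_k(-\hat e^k)-J^\pi+\langle\Phi^\pi,\hat e^k\rangle\ge0.$$
The function $\psi_k$ is convex, vanishes at $0$, and is $1$-Lipschitz in $\|\cdot\|_{\Lambda^k}$. It is determined before the first transition of episode $k$.

By (11), $\mathrm{Plan}_k(b^k+u,0)$ solves the Bellman equations of $\mathcal M^k$ with reward shift $u+\delta-\hat e^k$. It therefore returns the value $F_k(u+\delta-\hat e^k)$ and a policy attaining it. That policy satisfies
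$$\psi_k(u+\delta)=\langle\Phi^\pi,u+\delta\rangle-\Delta_k(\pi).\tag{12}$$

**Lemma B.4.** On the event of Lemma B.2, with $g\sim\mathcal N(0,(\Lambda^k)^{-1})$,
$$\psi_k(u)\le CBq_k\big(\varrho_0+\|u\|^2_{Q^k}/\varrho_0\big)\qquad\text{if }\|u\|_{\Lambda^k}\le U^2,\tag{13}$$
$$\mathbb E_k\Delta_k(\pi^k)+\mathbb E_g\psi_k^+(\sigma g/2)\le\tilde O(B\varrho_0)\,q_k+1/K,\tag{14}$$
$$\sum_{k\in I_j}\psi_k^+(\Gamma_{k,j}v)\le\tilde O\Big(B\varrho_0\sum_{k\in I_j}q_k+\|v\|^2_{\Lambda^j}/\lambda\Big)\qquad\text{if }\|v\|_{\Lambda^j}\le U^2.\tag{15}$$

*Proof.* Let $\pi_i$ be the policy for radius $\varrho_i=2^i\varrho_0$. It is chosen with probability $4^{-i}$, and its steps in $\mathcal M^k$ have weight one. So in $\mathcal M^k$,
$$Y_i:=\mathbb E^{\pi_i}\sum_h\|\phi_h\|_{(Q_h^k)^{-1}}\le2^i\sqrt H\,q_k.$$
By (1), (11) and backward induction, the planned value is at least $F_k(u-\hat e^k)$ whenever $\|u-\delta\|_{Q^k}\le\varrho_i$. Unrolling (11) along $\pi_i$ shows that it is at most $J^{\pi_i}-\langle\Phi^{\pi_i},\hat e^k\rangle+3R\varrho_iY_i$. Thus, for $\|u\|_{Q^k}\le\varrho_i-1$,
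$$\psi_k(u)+\Delta_k(\pi_i)\le3Bq_k\varrho_i^2/\varrho_0.$$
The least admissible $i$ gives (13). Taking $u=0$ gives $\sum_i4^{-i}\Delta_k(\pi_i)\le\tilde O(B\varrho_0)q_k$.

Now let $\pi$ be the policy of line 3, with $g$ truncated as it is there. Convexity and (12) give
$$\Delta_k(\pi)+2\psi_k(\sigma g/2)\le|\langle\Phi^\pi,\sigma g+\delta\rangle|+\psi_k^+(-\delta).$$
Line 3 has probability at least $2/3$, so $\mathbb E_g\|\Phi^\pi\|^2_{(\Lambda^k)^{-1}}\le\frac32q_k^2$. Also $\sigma\sqrt D=3\nu B\varrho_0$. By Cauchy–Schwarz and (13), the right side has mean $\tilde O(B\varrho_0)q_k$.

This bounds $\mathbb E_g\psi_k^+(\sigma g/2)$, because $\Delta_k\ge0$. It also bounds $\mathbb E_g\Delta_k(\pi)$, because $\mathbb E_g\psi_k(\sigma g/2)\ge0$ by Jensen's inequality. Removing the truncation costs less than $1/K$, which proves (14).

For (15), put $u_k=\Gamma_{k,j}v$ and $E_k=\|u_k\|^2_{\Lambda^k}$ for all $k\le j$. By (7), $E_k$ is nondecreasing and at most $\|v\|^2_{\Lambda^j}$. If the window of $k$ starts at $a$, then (2) gives
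$$\|u_k\|^2_{Q^k}=E_k-E_a+E_a/B.$$
The maxima of this quantity over the $O(BL)$ windows therefore sum to $O(L)\|v\|^2_{\Lambda^j}$. Now sum (13), using Lemma B.2(c) and the identity $\sqrt{KD}/\varrho_0=1/\lambda$. ∎

### B.3 Hindsight

Our target regret is
$$\mathcal R=HD\sqrt{BK}=B\varrho_0\sqrt{KD}=H^2D/\lambda.$$
For $j<K$, define the nonnegative convex loss
$$\ell_j(e)=\lambda\sum_{k\in I_j}\psi_k^+\Big(\nu\Gamma_{k,j}\big[(I-\Gamma_{j,j'})e+Z_j\big]\Big).$$
Let $e^t$ minimize over $\mathbb R^D$ the function
$$\mathcal L_t(e)=\|\theta^*-e\|^2+\sum_{\tau<t}\sum_h\big[(x_h^{\tau\top}e_h)^2+2\eta_h^\tau x_h^{\tau\top}e_h\big]+\sum_{j:\,j'\le t}\ell_j(e).$$
Its first two terms equal $\|e-n^t\|^2_{\Lambda^t}$ plus a constant.

**Lemma B.5.** There is an event $\mathcal E$, of probability at least $1-K^{-3}$, on which Lemma B.2 holds and, for all $t$,
$$\|\hat e^t-e^t\|_{\Lambda^t}\le1,\qquad\|e^t\|_{\Lambda^t}\le2U.$$

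*Proof.* Work on the event of Lemma B.2, and let $\|b\|_{\Lambda^t}\le2U$. By (11),
$$\mathrm{res}_h^\tau(b)=x_h^{\tau\top}(n_h^t-b_h-\delta_h)+\eta_h^\tau+\eta_h^\tau(\tilde V_{h+1}-V_{h+1}^*),$$
apart from errors of at most $H$ on at most $n_0$ transitions. By (7), (9) and Lemma B.2(a),
$$\big\|\mathrm{Rev}_j(\mathrm{res}(b))-(I-\Gamma_{j,j'})(n^t-b)-Z_j\big\|_{\Lambda^j}\le3\iota.$$
Also $\hat\psi_k(u)=\psi_k(u+\delta)-\psi_k(\delta_0)$, where $\delta$ and $\delta_0$ have $\Lambda^k$-norm at most $\iota$.

All the arguments involved have $\Lambda^k$-norm at most $U^2/2$. On that ball, convexity and (13) make $\psi_k$ Lipschitz with constant $\Theta^{O(1)}U^4q_k$. Moreover, $\lambda\sum_kq_k\le\Theta^{O(1)}$, and each $k$ lies in $O(L)$ of the sets $I_j$. Hence (3) is within $\Theta^{O(1)}U^4\iota$ of
$$\|b\|^2_{\Lambda^t}+\sum_{j:\,j'\le t}\ell_j(n^t-b).$$

This function is convex and $\Theta^{O(1)}U^4$-Lipschitz on the ball $\|b\|_{\Lambda^t}\le2U$. Its value at $0$ is at most $\Theta^{O(1)}\le U^2$, so its minimizer $n^t-e^t$ has $\Lambda^t$-norm at most $U$. Lemma D.4, with failure probability $K^{-5}$, and strong convexity complete the proof. ∎

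**Lemma B.6 (Future noise).** For either sign,
$$\mathbb E\sum_{j<K}\sum_{k\in I_j}\psi_k^+(\pm\nu\Gamma_{k,j}Z_j)\le\tilde O(\mathcal R).$$

*Proof.* We have
$$\Gamma_{k,j}Z_j=B\sum_{\tau=j}^{j'-1}\Gamma_{k,\tau}(\Lambda^\tau)^{-1}(x_h^\tau\eta_h^\tau)_h.$$
This is a martingale sum over transitions that occur after $\psi_k$ is determined. By (8), its predictable coefficient vectors have Gram matrix at most $B(\Lambda^k)^{-1}$. Lemma D.3 bounds each expectation by $\mathbb E\,\mathbb E_g\psi_k^+(\sigma g/2)$. Sum (14) on $\mathcal E$, and use the Lipschitz bound off $\mathcal E$. ∎

**Lemma B.7 (Stability).** For every $t$, $\mathbb E\|e^t\|^2_{\Lambda^t}\le\tilde O(H^2D)$. Furthermore,
$$\mathbb E\sum_{j<K}\Big[\|e^{j'}-e^j\|^2_{\Lambda^j}+\ell_j(e^{j'})\Big]\le\tilde O(H^2D).$$

*Proof.* Fix $a<t$. Strong convexity of $\mathcal L_a$ gives
$$\mathcal L_t(e^t)-\mathcal L_a(e^a)\ge\tfrac12\|e^t-e^a\|^2_{\Lambda^a}+\sum_{j:\,a<j'\le t}\ell_j(e^t)+\Xi,\tag{16}$$
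where
$$\Xi=\min_e\big[\tfrac12\|e-e^a\|^2_{\Lambda^a}+S(e)\big],\qquad S(e)=\sum_{\tau=a}^{t-1}\sum_h\big[(x_h^{\tau\top}e_h)^2+2\eta_h^\tau x_h^{\tau\top}e_h\big].$$

For fixed $e$, Hoeffding's lemma shows that $\exp(-S(e)/(2H^2))$ has conditional mean at most one at time $a$. Integrating against $\mathcal N(e^a,2H^2(\Lambda^a)^{-1})$ gives
$$\mathbb E\bigg[\Big(\frac{\det\Lambda^a}{\det(2\Lambda^t-\Lambda^a)}\Big)^{1/2}e^{-\Xi/(2H^2)}\bigg]\le1.$$
By Jensen's inequality, $\mathbb E\,\Xi\ge-2H^2\,\mathbb E\log(\det\Lambda^t/\det\Lambda^a)$.

We also have $\mathcal L_1(e^1)=0$ and
$$\mathcal L_t(e^t)+\|e^t\|^2_{\Lambda^t}\le\mathcal L_t(0)\le H^2D+\sum_{j<K}\ell_j(0).$$
By Lemma B.6, the right side has mean $\tilde O(H^2D)$. Taking $a=1$ in (16) proves the first claim.

For the second claim, sum (16) over consecutive points of $\{1\}\cup\{2^l,2\cdot2^l,\dots,K\}$. These pairs include every $(j,j')$ with $\mathrm{lb}(j)=2^l$. The log-determinants telescope, and all the losses are nonnegative. Finally, sum over $l$. ∎

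### B.4 Regret Bound

**Proof of Theorem 4.4.** Each probe has $\|x_h^k\|_{(\Lambda_h^k)^{-1}}\ge\alpha/(2R)$, so there are $O(R^2DL/\alpha^2)$ probes. On $\mathcal E$, at most $\mathrm{poly}(d,H,L)$ episodes therefore meet a state that is not known. Let $p_k$ be the conditional probability that episode $k$ does.

On $\mathcal E$ we have $V_1^*(s_1^k)\le F_k(0)$. The conditional expected return is at least $\mathbb E_kJ^{\pi^k}-Hp_k$. Moreover,
$$F_k(0)-J^\pi=\psi_k(\hat e^k)+\Delta_k(\pi)-\langle\Phi^\pi,\hat e^k\rangle.$$
So on $\mathcal E$, the conditional regret of episode $k$ is at most
$$\psi_k(\hat e^k)+\mathbb E_k\Delta_k(\pi^k)+q_k\|\hat e^k\|_{\Lambda^k}+Hp_k.$$
The second term sums to $\tilde O(\mathcal R)$ by (14). The third has expected sum $\tilde O(HD\sqrt K)$, by Cauchy–Schwarz and Lemmas B.2(c), B.5 and B.7. The fourth has expected sum $\mathrm{poly}(d,H,L)$.

It remains to bound the first term. The indices $j\le K$ with $k\in I_j$ are exactly $k,k',k'',\dots,K$. Telescoping along this chain,
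$$\hat e^k=(\hat e^k-e^k)+\Gamma_{k,K}e^K+\sum_{j<K:\,k\in I_j}\Gamma_{k,j}\Big(\big[(I-\Gamma_{j,j'})e^{j'}+Z_j\big]-Z_j+\big[e^j-e^{j'}\big]\Big).$$
This is a sum of at most $\nu$ vectors $z$. Convexity and $\psi_k(0)=0$ give $\psi_k(\hat e^k)\le\frac1\nu\sum_z\psi_k^+(\nu z)$. We sum over $k$ and take expectations on $\mathcal E$.

- The first brackets contribute $\sum_j\ell_j(e^{j'})/\lambda$, which has mean $\tilde O(\mathcal R)$ by Lemma B.7.
- The terms $-Z_j$ contribute $\tilde O(\mathcal R)$ by Lemma B.6.
- The terms $e^j-e^{j'}$ and $e^K$ contribute $\tilde O(\mathcal R+H^2D/\lambda)=\tilde O(\mathcal R)$, by (15) and Lemma B.7. Lemma B.5 verifies the norm condition in (15).
- The terms $\hat e^k-e^k$ contribute $\tilde O(\mathcal R)$, by (13) and Lemma B.5.

The complement of $\mathcal E$ costs at most $H/K^2$. Since $\mathcal R=d\sqrt R\,H^{9/4}\sqrt K$, the first bound follows. The planner evaluates its functions only at observed states, and it is called polynomially often. Proposition 3.2 then gives the second statement. ∎

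## C Proof of the Hardness Result

Notation in this appendix is local. Take $\varepsilon<\xi/7$, $\kappa$ and $n$ as in Assumption 1. Set
$$\zeta=\kappa^\varepsilon,\quad p=\kappa^2,\quad N=\lceil\zeta\sqrt\kappa\rceil,\quad\gamma=1/N,\quad d=p+3,\quad m=3n+1,$$
$$K=Nm^{C_0},\qquad\rho=\zeta^{-8}\sqrt{p/K}.$$
"With high probability" (w.h.p.) means with probability $1-o(1)$.

### C.1 A Polytope with a Hidden Vertex

For a graph $G$ with adjacency matrix $A_G$, let
$$\mathcal P_G=\Big\{a\in[0,1]^n:\ \mathbf 1^\top a\le\kappa,\ \ A_Ga\ge\frac{\kappa}{4\zeta^2}\,a\Big\}.$$
Call $a\in\mathcal P_G$ *long* if $\|a\|>\zeta^2$, and *short* otherwise. The *thinned model* is the planted model with membership probability $\kappa/(2n)$.

**Lemma C.1.** In the thinned model, $\mathbf 1_S\in\mathcal P_G$ w.h.p. In the null model, $\mathcal P_G$ has no long point w.h.p.

*Proof.* The first claim follows from Chernoff bounds on $|S|$ and on the degrees inside $S$.

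In the null model, Chernoff and union bounds give $\mathbf 1_T^\top A_G\mathbf 1_{T'}\le C\kappa\log n$ for all sets $T,T'$ of size at most $\kappa$. Every $a\in\mathcal P_G$ is a convex combination of indicators of such sets. Hence
$$\frac{\kappa}{4\zeta^2}\|a\|^2\le a^\top A_Ga\le C\kappa\log n,$$
which gives $\|a\|\le\zeta^2$ for large $\kappa$. ∎

### C.2 The Adversary

We first describe a Gaussian game. Draw $\theta\sim\mathcal N(0,I_p)$. In episode $t$, the agent sees $\mathcal P_G$ and a matrix $M_t$, and plays $a_t\in\mathcal P_G$. With $x_t=M_ta_t$, the outcome is $y_t\sim\mathcal N(x_t^\top\theta,1)$. The agent sees the sign of $y_t$, and the adversary sees $y_t$ itself.

There are $N$ phases of equal length. Let $\mathcal H$ be the record of all earlier phases, including their variables $z$ and $Y$ defined below. We maintain the invariant $\theta\mid\mathcal H\sim\mathcal N(\mu,vI)$, with $1/16\le v\le1$. Write $\vartheta=(\theta-\mu)/\sqrt v$. A phase runs as follows.

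1. Draw $z\sim\mathcal N(\sqrt\gamma\,\vartheta,(1-\gamma+\gamma^2)I)$, and draw $(G,S)$ from the thinned model.
2. Draw a standard Gaussian matrix $\Pi\in\mathbb R^{p\times n}$ conditioned on $\Pi\mathbf 1_S=\sqrt{|S|}\,z$.
3. In episode $t$, let $\Sigma_t$ be the sum of $xx^\top$ over the earlier episodes of the phase. Let $P_t$ project onto the eigenvectors of $\Sigma_t$ in $\mu^\perp$ with eigenvalue at most $\gamma/2$. Present
$$M_t=\frac{\rho}{\kappa\zeta^3}P_t\Pi.$$
If some column of $\Pi$ has norm above $2\sqrt p$, present $M_t=0$ instead. This has exponentially small probability.
4. At the end, let $\Sigma$ be the sum of $xx^\top$ over the phase, and put $\gamma'=\gamma/((1-\gamma)v)$. Draw $T'\sim\mathcal N((\gamma'I-\Sigma)\theta,\gamma'I-\Sigma)$. Set
$$T=T'+\sum_tx_ty_t,\qquad Y=\sqrt{(1-\gamma)/\gamma'}\,(T-\gamma'\mu).$$

Every action satisfies $\|M_ta\|\le2p/\sqrt K$, so $\|x_t\|^2<\gamma/2$. Since $x_t$ lies in the range of $P_t$, induction gives $\Sigma\prec\gamma I\preceq\gamma'I$. Thus step 4 is well defined.

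**Lemma C.2.** Given $\theta,\mathcal H,z,G,S,\Pi$, we have $Y\sim\mathcal N(\sqrt\gamma\,\vartheta,(1-\gamma)I)$. The episodes of the phase can be generated, with the correct joint law, in polynomial time from $\mathcal H,G,\Pi,Y$ alone.

*Proof.* Consider a process that starts from $\Omega=\gamma'I$ and $T\sim\mathcal N(\Omega\theta,\Omega)$. When $x$ is played, it outputs
$$y\sim\mathcal N\big(x^\top\Omega^{-1}T,\ 1-x^\top\Omega^{-1}x\big).$$
It then replaces $(T,\Omega)$ by $(T-xy,\ \Omega-xx^\top)$.

Condition on $\theta$ and the earlier outputs. Then $y\sim\mathcal N(x^\top\theta,1)$ and $\mathrm{Cov}(T-xy,y)=0$. So the updated $T$ is independent of $y$, and it has law $\mathcal N(\Omega\theta,\Omega)$ for the updated $\Omega$.

The outputs and the final $T$ therefore have the joint law of $(y_t)$ and $T'$. The process uses $\theta$ only through the initial $T$, which $Y$ and $\mathcal H$ determine. ∎

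It follows that the posterior of $\theta$ after the phase depends only on $\mathcal H,Y,z$. Given $\mathcal H$, Gaussian conditioning yields
$$Y\sim\mathcal N(0,I),\qquad z\mid Y\sim\mathcal N(\gamma Y,I),$$
$$\vartheta\mid Y,z\sim\mathcal N\Big(\sqrt\gamma\,\big[(1-\gamma)z+(1-\gamma+\gamma^2)Y\big],\ (1-\gamma)(1-\gamma+\gamma^2)I\Big).\tag{17}$$
The invariant persists, because $(1-1/N)^{2N}\ge1/16$.

Given $\mathcal H,Y,G,S$, the columns of $\Pi$ are independent Gaussians with covariance $I$. Their mean is $\gamma Y/\sqrt{|S|}$ on $S$ and zero elsewhere. Replace the former mean by $\bar y=\gamma Y\sqrt{2/\kappa}$. This moves the mean of $\Pi$, in Frobenius norm, by
$$\gamma\|Y\|\,\big|1-\sqrt{2|S|/\kappa}\big|,$$
which is $O(1/\zeta)$ in probability. So the replacement changes the law by $o(1)$ in total variation. Call the result the *fixed-shift law*. W.h.p., $\|\bar y\|\le3/\zeta$.

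Under the fixed-shift law, $\Pi=\Pi_0+\bar y\mathbf 1_S^\top$ with $\Pi_0$ standard Gaussian. Chevet's inequality (Vershynin, 2018, Section 8.7) states that
$$\mathbb E\sup_{a\in\mathcal T}\|\Pi_0a\|\le C\Big(\sqrt p\,\sup_{\mathcal T}\|a\|+\mathbb E\sup_{\mathcal T}\langle g,a\rangle\Big),\qquad g\sim\mathcal N(0,I_n).$$
For $\mathcal T=\{\|a\|\le\zeta^2,\ \|a\|_1\le\kappa\}$, this is $O(\kappa\zeta^2)$. The shift adds at most $\kappa\|\bar y\|$. Hence, w.h.p.,
$$\|\Pi a\|\le\kappa\zeta^3\qquad\text{for every short }a.\tag{18}$$

### C.3 The Reduction

For each episode of a phase, consider running Algorithm 1 on $\mathcal P_G$ with $f(a)=(I-P_t)\Pi a$. We view $f$ as a map into the range of $I-P_t$, and use fresh sign vectors with $\delta=K^{-2}$. Call the phase *exposed* if one of these runs returns a long point, or if the agent plays one.

**Lemma C.3.** A uniformly random phase is exposed with probability $o(1)$.

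*Proof.* We build a test for an input graph $G_0$. Choose a uniform phase and simulate everything before it, using a privately drawn $\theta$. This produces $\mathcal H$. Discard $\theta$ and draw $Y\sim\mathcal N(0,I)$.

Let $f_0$ and $f_1$ be the densities of $\mathcal N(0,I)$ and $\mathcal N(\bar y,I)$. Draw the columns $\Pi_i$ independently from
$$\bar f=\Big(1-\frac\kappa{2n}\Big)f_0+\frac\kappa{2n}f_1.$$
Keep vertex $i$ with probability $\min\{1,f_1(\Pi_i)/(2\bar f(\Pi_i))\}$. Form $G$ from $G_0$ by resampling, with edge probability $1/\kappa$, every pair that has an endpoint not kept. Generate the phase by Lemma C.2, and accept if it is exposed. The test runs in polynomial time.

If $G_0$ is null, so is $G$. The test then accepts with probability $o(1)$, by Lemma C.1.

Suppose $G_0$ is planted, and let $S$ be the set of kept planted vertices. When $\|\bar y\|\le3/\zeta$, a column has $f_1/\bar f>2$ with probability at most $e^{-c\zeta^2}=o(1/n)$, under either $f_0$ or $f_1$. Elsewhere, the joint density of "$i\in S$" and $\Pi_i$ is
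$$\frac\kappa n\cdot\bar f\cdot\frac{f_1}{2\bar f}=\frac\kappa{2n}f_1.$$
The joint density of "$i\notin S$" and $\Pi_i$ is therefore $(1-\frac\kappa{2n})f_0$. So $(G,S,\Pi)$ follows the fixed-shift law up to $o(1)$.

The acceptance probability is thus the exposure probability up to $o(1)$. Assumption 1 completes the proof. ∎

### C.4 Regret Bound

By Lemma C.3, a uniformly random phase is w.h.p. unexposed and satisfies the high-probability statements above. Consider such a phase.

All actions played are short, so $\|x_t\|\le\rho$ by (18). Consequently,
$$\mathrm{rank}(I-P_t)\le1+\frac2\gamma\cdot\frac{\rho^2K}N\le3p\zeta^{-16}.$$
Algorithm 1 also returned short points. Proposition 3.2 and (18) give
$$\sqrt{|S|}\,\|(I-P_t)z\|=\|(I-P_t)\Pi\mathbf 1_S\|\le C\big(p\zeta^{-16}\log n\big)^{1/4}\kappa\zeta^3.$$
So $\|(I-P_t)z\|=o(\sqrt p)$ throughout the phase.

W.h.p., $\|z\|^2$ and $\|Y\|^2$ are $(1+o(1))p$, and $\langle z,Y\rangle=o(p)$. Since $P_t\mu=0$, (17) shows that $\langle P_tz,\theta\rangle$ has conditional mean $(1-o(1))\sqrt{v\gamma}\,p$ given the whole phase. It is conditionally Gaussian, with standard deviation at most $\|z\|$. Its deviations are $O(\sqrt{p\log K})=o(\sqrt\gamma\,p)$ for all $t$, w.h.p. Therefore the action $\mathbf 1_S$ has mean outcome
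$$\frac{\rho}{\kappa\zeta^3}\sqrt{|S|}\,\langle P_tz,\theta\rangle\ge c\rho\kappa^{5/4}\zeta^{-4}.$$

The agent's mean outcome is at most $\rho\|\theta\|\le2\rho\kappa$. This is negligible by comparison, because $\varepsilon\le1/20$. By Markov's inequality, w.h.p. at least half of the phases behave in this way. The gap in the other phases is nonnegative. So w.h.p.
$$\sum_{t\le K}\Big[\max_a\,(M_ta)^\top\theta-x_t^\top\theta\Big]\ge cK\rho\kappa^{5/4}\zeta^{-4}=c\,p^{9/8-6\varepsilon}\sqrt K.\tag{19}$$

It remains to realize the game as a linear MDP. Assume $\|\theta\|\le2\sqrt p$, which holds w.h.p. The initial states are all pairs $(G,M)$ with $\|Ma\|\le1/(8\sqrt p)$ on $\mathcal P_G$. There are also two absorbing states, *good* and *bad*, each with one action. The features are
$$\phi((G,M),a)=(\tfrac12,4Ma,0,0),\qquad\phi(\text{good})=(0,0,1,0),\qquad\phi(\text{bad})=(0,0,0,1).$$
Take $w_h=(0,0,1,0)$. With $\theta'=\theta/(4\sqrt{2\pi})$, take
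$$\mu_h(W)=W(\text{good})\,(1,\theta',1,0)+W(\text{bad})\,(1,-\theta',0,1).$$
This satisfies Definition 2.1 for large $p$. An episode of length two earns one with probability $\frac12+x_t^\top\theta/\sqrt{2\pi}$, and zero otherwise.

This probability differs from $\Pr(y_t>0)$ by at most $|x_t^\top\theta|^3$. The adversary draws $y_t$ from its Gaussian law conditioned on the observed sign. The two games then differ in total variation by at most $K(4p^{3/2}/\sqrt K)^3=o(1)$.

Thus (19) holds w.h.p. in the MDP, where the regret is the mean of its left side divided by $\sqrt{2\pi}$. Averaging yields a fixed $\theta$ with regret at least $c\,p^{9/8-6\varepsilon}\sqrt K$. For large $\kappa$, this exceeds $d^{9/8-\xi}\sqrt K$, which proves Theorem 4.6. ∎

## D Auxiliary Lemmas

**Lemma D.1 (Abbasi-Yadkori et al., 2011).** Let $x_t\in\mathbb R^d$ be predictable, with $\|x_t\|\le1$, and let $G_t=I+\sum_{s<t}x_sx_s^\top$. Then
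$$\sum_{t\le K}\|x_t\|^2_{G_t^{-1}}\le2\log\det G_{K+1}\le2d\log(1+K).$$
If $\eta_t$ is conditionally $\varsigma$-subgaussian, then with probability at least $1-\delta$, for all $t\le K+1$,
$$\Big\|\sum_{s<t}x_s\eta_s\Big\|^2_{G_t^{-1}}\le\varsigma^2\big(d\log(1+K)+2\log(1/\delta)\big).$$

**Lemma D.2.** For adapted $Y_1,\dots,Y_n\in[0,1]$, with probability at least $1-\delta$,
$$\sum_t\mathbb E[Y_t\mid\text{past}]\le2\sum_tY_t+2\log(1/\delta).$$

*Proof.* We have $e^{-y}\le1-y/2$ on $[0,1]$. So $\exp\sum_t(\frac12\mathbb E[Y_t\mid\text{past}]-Y_t)$ has mean at most one. Apply Markov's inequality. ∎

**Lemma D.3 (Gaussian comparison).** Let $f$ be convex and Lipschitz. Let $w_t$ be predictable vectors with $\sum_tw_tw_t^\top\preceq V$, where $f$ and $V$ are known at time zero. If $\eta_t$ are martingale differences with $|\eta_t|\le H$, then
$$\mathbb Ef\Big(\sum_tw_t\eta_t\Big)\le\mathbb Ef\big(\tfrac32Hg\big),\qquad g\sim\mathcal N(0,V).$$

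*Proof.* This is the usual replacement argument; Gopalan (2026) uses it for designs that do not depend on the noise. Let $\bar f(z,V')=\mathbb Ef(z+\frac32Hg')$ with $g'\sim\mathcal N(0,V')$. This function is convex in $z$ and is at least $f(z)$.

In the convex order, a centered variable in $[-H,H]$ is dominated by $H$ times a random sign. That variable is dominated by $\frac32H\,\mathcal N(0,1)$, since $\mathbb E|\mathcal N(0,1)|\ge2/3$. Hence $\bar f(\sum_{s\le t}w_s\eta_s,\ V-\sum_{s\le t}w_sw_s^\top)$ is a supermartingale. ∎

**Lemma D.4 (Inexact convex minimization).** Let $G,U\ge1$. Let $f$ be convex and $G$-Lipschitz on the ball of radius $2U$ in $\mathbb R^D$, and suppose it can be evaluated within $1/(100DGU)$. Then $\mathrm{poly}(D,G,U,\log(1/\delta))$ evaluations and operations suffice to minimize $f$ over the ball of radius $U$ within $1$, with probability at least $1-\delta$.

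*Proof.* Average $f$ over balls of radius $\varsigma=1/(4G)$, which changes it by at most $1/4$. The averaged function has gradient $\frac D\varsigma\mathbb E[(f(b+\varsigma u)-f(b))u]$, where $u$ is uniform on the unit sphere (Flaxman et al., 2005). A single sample has norm at most $DG$, and evaluation errors move it by at most $0.08/U$.

Run projected gradient descent on these samples and average the iterates. The evaluation errors cost at most $0.16$. By the regret bound for gradient descent and Azuma's inequality, polynomially many steps make the remaining error at most $1/2$. ∎
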